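# Dijkstra-like methods computing all extreme supported non-dominated points of the one-to-all shortest path problem with any number of objectives

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ratio-labeling method of Sedeño-Noda and Raith finds the extreme supported points of the biobjective shortest path problem by visiting the weights in increasing order. We ask whether that order is essential, and what can replace it when there are more than two objectives. We show that other orders serve as well, and we obtain label setting methods for the one-to-all problem with $p$ objectives and non-negative costs. Let $n$ be the number of nodes, $N$ the total number of extreme supported points, and $M$ the same total with each point counted once per arc leaving its node. For three objectives and real costs we need $O(M\log^2 M)$ time, which is $O(N\log^2N)$ on networks of bounded out-degree. For any fixed $p$ and integer costs at most $C$, we need $O(M\log^{p-1}(nC))$ heap extractions, each with one weighted sum query on the labels of a single node. For integer costs, the running time is polynomial in the input and output sizes even when $p$ is part of the input. In that last setting no such algorithm exists for the one-to-one problem unless P = NP.

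**Keywords** Multiobjective path problems; Supported efficient paths; Label-setting algorithm; Output-sensitive complexity.

## 1. Introduction

A label setting method for the shortest path (SP) problem never withdraws a label that it has made permanent. Martins [1] showed how to keep this property when computing the non-dominated points of the multiobjective shortest path (MSP) problem. Often only the *extreme supported* points are wanted, since these contain an optimum for every weighting of the objectives. Label setting is harder for them, because a vector can be beaten by a convex combination that involves vectors generated later.

For two objectives, Sedeño-Noda and Raith [2] overcome this difficulty by using trade-off ratios as heap keys, in the spirit of the parametric SP algorithms of [3, 4]. Each iteration of their method scans only the arcs at one node. They state a bound of $O(N(m+n\log n))$ for a network with $n$ nodes, $m$ arcs and $N$ extreme supported points over all destinations. Their derivation uses the fact that the weights lie on a line and that the current ratio never decreases. This suggests a question: *does label setting depend on visiting the ratios in order, and which order should be used when the weights do not lie on a line?*

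For $p\ge3$ objectives, the output-sensitive methods known to us explore the weight set of one destination by solving SP problems repeatedly. Examples are the space sweep of Fernández-Baca [5], the recursive method of Przybylski et al. [6] and the dual Benson method of Bökler and Mutzel [7]. See [8] for route planning and [9] for a survey. Applied to every destination, such methods solve at least $N$ SP problems. They also build a weight set decomposition, whose size can be of order $k^{\lfloor p/2\rfloor}$ for a destination with $k$ points, so their guarantees need $p$ to be fixed.

Labeling methods that retain the currently extreme labels, going back to Henig [10], may expand labels that later prove not to be extreme. This is easily avoided in an acyclic network by processing the nodes in topological order (see [11] for $p=2$). The difficulty lies in networks with cycles, such as road networks.

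Here, we show that Dijkstra's argument needs only that all labels agree on *some* order of the weights. The choice of order governs the running time. We obtain the following results for non-negative costs, with $M$ as in the abstract.

* For integer costs at most $C$, a bisection order gives a label setting method for every $p$. For fixed $p$, each candidate label is examined $O(\log^{p-1}(nC))$ times. The method remains output-polynomial when $p$ is part of the input (Theorems 1 and 2).
* For $p=3$ and real costs, a sweep order gives $O(M\log^2M)$ time and $O(M)$ space (Theorem 3). On networks of bounded out-degree, the cost of a point drops from one SP computation to $O(\log^2N)$.
* When $p$ is part of the input, the one-to-one problem has no output-polynomial algorithm unless P = NP (Theorem 4). Bökler et al. [12] found the analogous contrast between one-to-all and one-to-one for the full non-dominated set.

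No non-degeneracy assumption is made. Several ingredients are borrowed. Testing candidates only against confirmed extreme points is as in Clarkson [13]. The dyadic levels of section 3 are the usual conflict-free coloring for intervals [14], nested as in multidimensional search [15]. Section 5 treats a three-dimensional hull as a moving planar one [16, 17].

Section 2 states the problem and the label setting principle. Section 3 orders the weights, and section 4 presents the general algorithm with an example. Section 5 treats three objectives, section 6 treats the one-to-one problem, and section 7 concludes.

## 2. The multiobjective shortest path problem

Let $G=(V,A)$ be a directed network with $n\ge2$ nodes, $m$ arcs, no parallel arcs, and origin $s$. Each arc $(i,j)$ has a cost vector $c_{ij}\in\mathbb R^p$, where $p\ge 2$. The successors of $i$ form the set $\Gamma_i^+$. Let $Y_j$ be the set of cost vectors of the simple $s$-$j$ paths.

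**Assumption 1.** Every node can be reached from $s$.

**Assumption 2.** All costs are non-negative.

If some costs are negative but no objective has a negative cycle, we can first compute SP distances for each objective and pass to reduced costs. This only translates each $Y_j$.

**Definition 1.** A vector $y\in Y_j$ is an *extreme supported non-dominated point* of node $j$ if it is the unique minimizer of $\lambda\cdot z$ over $z\in Y_j$ for some $\lambda>0$. The set of these points is $E_j$.

Equivalently, $E_j$ is the vertex set of $\operatorname{conv}(Y_j)+\mathbb R^p_{\ge0}$. The one-to-all problem asks for every $E_j$, with one path for each point. Paths are stored by predecessor pointers between labels, as in [2]. We write

$$N_j=|E_j|,\qquad N=\sum_jN_j,\qquad M_j=\sum_{(i,j)\in A}N_i,\qquad M=\sum_jM_j .$$

If the largest out-degree is $\Delta$, then $M\le\Delta N$. Also $m\le M\le m\max_jN_j$.

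Both of our algorithms start by *creating* the vector $0$ at $s$. Whenever they make a vector $z$ *permanent* at a node $i$, they create $z+c_{ij}$ at every $j\in\Gamma_i^+$. If only extreme points become permanent, each of them once, then at most $M+1$ vectors are created.

A *valuation* is a linear map $w$ from $\mathbb R^p$ to $\mathbb R$, or to $\mathbb R^2$ ordered lexicographically, that is non-negative on all arc costs and injective on each $Y_j$. Let $y_j^w$ be its minimizer in $Y_j$. Removing cycles from a walk does not increase $w$, so $y_j^w$ is also optimal among walks. The next lemma holds whatever has been made permanent so far.

**Lemma 1.** *If $y_j^w$ is not permanent at $j$, then there is a node $i$ such that $y_i^w$ has been created at $i$, is not permanent there, and satisfies $w(y_i^w)\le w(y_j^w)$.*

**Proof.** Take a simple path of cost $y_j^w$. Its prefix ending at any node $i$ is optimal, so it has cost $y_i^w$. Let $i$ be the first node on the path at which this vector is not permanent. Either $i=s$ and the vector is $0$, or the preceding prefix is permanent. In both cases $y_i^w$ has been created. The inequality holds because $w$ is non-negative on arcs. □

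## 3. Ordering the weights of the parametric program

In this section and the next, costs are integers between $0$ and $C$, where $C\ge1$. Put $d=p-1$ and $K=2nC$, and write the weights as

$$\lambda(\theta)=\Big(\theta_1,\dots,\theta_d,\,1-\sum_k\theta_k\Big),\qquad \theta\in\Theta=\Big\{\theta>0:\sum_k\theta_k<1\Big\}.$$

Call an integer vector $z$ *small* if its entries lie in $[-nC,nC]$. For such a vector,

$$\lambda(\theta)\cdot z=z_p+\sum_{k=1}^d b_k\theta_k,\qquad b_k=z_k-z_p,\quad |b_k|\le K. \tag{1}$$

Let $q_k$ be the least power of the $k$th odd prime that exceeds $K$. By Bertrand's postulate, $q_k\le2^pK$. Let $D_k$ be the set of numbers $1/q_k+a/2^\ell$ with integers $a$ and $\ell\ge0$. The *level* of such a number is the least possible $\ell$.

**Definition 2.** A *probe* is a point $\theta\in\Theta$ with $\theta_k\in D_k$ for all $k$. Its *rank* $\rho(\theta)$ is the vector of the levels of $\theta_1,\dots,\theta_d$. Ranks are compared lexicographically.

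The probes are dense in $\Theta$. The shifts $1/q_k$ serve to remove ties.

**Lemma 2.** *If $\theta$ is a probe and $z\ne0$ is small, then $\lambda(\theta)\cdot z\ne0$. In particular, $z\mapsto\lambda(\theta)\cdot z$ is a valuation.*

**Proof.** Suppose that (1) vanishes. Multiply it by $2^\ell q_1\cdots q_d$, where $\ell$ is the largest level in $\theta$, and reduce modulo $q_k$. We find that $q_k$ divides $2^\ell b_k\prod_{h\ne k}q_h$, and hence divides $b_k$. Since $|b_k|<q_k$, every $b_k$ is zero. Then $z_p=0$, and so $z=0$. □

A *region* is the intersection of $\Theta$ with finitely many *cuts* of the form $\lambda(\theta)\cdot z<0$, with $z$ small. Regions are open and convex.

**Lemma 3.** *Every non-empty region $R$ contains exactly one probe of least rank, denoted by $\pi(R)$. Its levels are at most a number $L=O(p^3\log(nC))$ that does not depend on $R$. Testing whether $R$ is empty, and otherwise finding $\pi(R)$, takes $2d+1$ linear programs in at most $p$ variables and $O(dL)$ further arithmetic operations.*

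**Proof.** A non-empty open interval $I\subseteq(0,1)$ contains exactly one element of $D_k$ of least level. Indeed, two elements of level $0$ are at distance at least $1$, and between two elements of level $\ell\ge1$ lies one of smaller level. The least level is at most $\log_2(1/|I|)+1$.

We choose the coordinates one at a time. Given $\theta_1,\dots,\theta_{k-1}$, consider the slice of $R$ with these coordinates fixed, and let $I_k$ be its projection on the $k$th axis. By induction the slice is non-empty. It is convex and relatively open, so $I_k$ is an open interval. Let $\theta_k$ be the element of least level in $D_k\cap I_k$.

If another probe $\theta'\in R$ first differs from $\theta$ in coordinate $k$, then $\theta'_k\in I_k$, so $\theta'_k$ has a larger level than $\theta_k$. Thus $\theta$ is the unique probe of least rank.

To bound the levels, let $e_k$ be the largest level among $\theta_1,\dots,\theta_k$, with $e_0=0$. The coordinates already fixed have the common denominator $Q=2^{e_{k-1}}q_1\cdots q_{k-1}$. By (1), the closure of the slice is a polytope with integer coefficients of absolute value at most $K$ and right-hand sides in $\frac1Q\mathbb Z$. By Cramer's rule, each endpoint of $I_k$ has the form $a/(Q\delta)$ with integers $a$ and $1\le\delta\le B$, where $B=(dK)^d$. Hence $|I_k|\ge1/(QB^2)$, and

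$$e_k\le e_{k-1}+\log_2(q_1\cdots q_d)+2\log_2B+1 .$$

Summing over $k$ gives $e_d=O(p^3\log(nC))$.

One linear program, maximizing the smallest slack, decides emptiness. Two more give the endpoints of each $I_k$, after which the levels are tried in turn. □

The consequence we need is that, for non-empty regions $R'\subseteq R$,

$$\pi(R)\notin R'\quad\Longrightarrow\quad\rho(\pi(R'))>\rho(\pi(R)). \tag{2}$$

There are at most $(L+1)^d$ possible ranks. So a region can lose its first probe at most this many times, however the cuts are chosen.

## 4. A rank-labeling algorithm for the one-to-all problem

Node $j$ keeps the set $S_j$ of its permanent vectors. A tentative label $(j,y,R)$ consists of a node, a vector and a region, the last stored as a list of cuts. It also points to the permanent label from which it was created. Tentative labels are held in a heap $H$, with the lexicographic key

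$$\big(\rho(\theta),\ \lambda(\theta)\cdot y\big),\qquad\text{where }\theta=\pi(R).$$

We call $\theta$ *improving* for the label if $\lambda(\theta)\cdot y<\lambda(\theta)\cdot z$ for all $z\in S_j$.

**Algorithm 1:** *Rank-Labeling MSP*

```
(1) S_j = ∅ for all j in V;  Insert((s, 0, Θ), H);
(2) While H ≠ ∅ do
(3)     Remove a label (j, y, R) of least key from H;  θ = π(R);
(4)     If S_j ≠ ∅ then find z in S_j minimizing λ(θ)·z;
(5)     If S_j = ∅ or λ(θ)·y < λ(θ)·z then
(6)         Add y to S_j and store its predecessor pointer;
(7)         For all k in Γ_j^+ do Insert((k, y + c_jk, Θ), H);
(8)     Else
(9)         Add to R the cut defined by the vector y − z;
(10)        If R ≠ ∅ then Insert((j, y, R), H);
```

Thus each label runs its own nested binary search for a weight at which it wins. Labels that reach the same probe are compared by length, as in Dijkstra's algorithm.

**Theorem 1.** *For non-negative integer costs and any $p$, Algorithm 1 terminates with $S_j=E_j$ for all $j$, and stores a simple path for each point. It creates $M+1$ labels. A label at node $j$ is removed from the heap at most $\min\{(L+1)^{p-1},\,N_j+1\}$ times.*

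**Proof.** The sets $S_j$ only grow, and every cut of a label at $j$ comes from a member of $S_j$. So the region of a label always contains all of its improving points. A label that has been discarded or made permanent has no improving point. Consequently:

(∗) *if $\theta$ is improving for a created label, then that label is in the heap and its region contains $\theta$.*

We prove by induction that each vector added to $S_j$ belongs to $E_j$ and comes with a simple path. The induction hypothesis implies that all created vectors have entries in $[0,nC]$, so all cuts are defined by small vectors.

Suppose that line 6 is reached with the label $(j,y,R)$ and the probe $\theta$, and let $w(z)=\lambda(\theta)\cdot z$. If the walk of this label had visited $j$ before, the corresponding prefix would be a member of $S_j$ that is componentwise at most $y$. Then $\theta$ would not be improving. So the walk is simple and $y\in Y_j$.

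Suppose that $y\ne y_j^w$. Then $w(y_j^w)<w(y)$, and since $\theta$ is improving, $y_j^w\notin S_j$. By Lemma 1, there is a node $i$ where $y_i^w$ has been created but is not in $S_i$, and $w(y_i^w)<w(y)$. By Lemma 2, $\theta$ is improving for this label. By (∗), the label was in the heap at line 3, with a region $R'$ containing $\theta$.

Lemma 3 now shows that either $\pi(R')$ has smaller rank than $\theta$, or $\pi(R')=\theta$. In both cases this label had a smaller key than the one removed, which is a contradiction. Hence $y=y_j^w\in E_j$.

No vector enters $S_j$ twice, so at most $M+1$ labels are created. The cut in line 9 excludes the current probe. By (2), the rank of a label therefore increases each time it is reinserted, which gives the bound $(L+1)^{p-1}$. After a cut by $z$, the label beats $z$ throughout its region, so $z$ never cuts it again. This gives the bound $N_j+1$, and the algorithm terminates.

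Finally, let $y\in E_j$. It is the unique optimum on a non-empty open subset of $\Theta$, so $y=y_j^w$ for the valuation $w$ of some probe. If $y\notin S_j$ at termination, then Lemma 1 and (∗) would give a label in the empty heap. Thus $S_j=E_j$, and exactly $M+1$ labels are created. □

For fixed $p$ we count arithmetic operations on $O(\log(nC))$-bit numbers, and $\tilde O$ hides powers of $\log(nC)$. Put

$$\gamma=1-\frac1{\lfloor p/2\rfloor+1}.$$

We use the following result of Chan [18]. For fixed $p$, a sequence of $q$ ray shooting queries, given online, in a polyhedron defined by $r$ half-spaces of $\mathbb R^p$ can be answered in time $O(r+q+(rq)^\gamma)$, up to factors polylogarithmic in $r+q$.

**Theorem 2.** *Let the costs be integers between $0$ and $C$.*

*(a) For fixed $p$, Algorithm 1 makes $O(M\log^{p-1}(nC))$ iterations and can be implemented to run in time*
$$\tilde O\Big(M+\sum_{j\in V}(M_jN_j)^\gamma\Big).$$

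*(b) When $p$ is part of the input, Algorithm 1 runs in time polynomial in the input size and $N$.*

**Proof.** (a) The number of iterations follows from Theorem 1. Since $N_j\le(nC)^p$, a heap operation takes $\tilde O(1)$ time. A region has $\tilde O(1)$ cuts, and linear programming in fixed dimension takes linear time [15]. So an iteration costs $\tilde O(1)$, apart from line 4.

Line 4 shoots a vertical ray from $(\theta,-1)$ in the polyhedron
$$\{(\theta',t):t\le\lambda(\theta')\cdot z\text{ for all }z\in S_j\}.$$
The answer is unique by Lemma 2, so perturbing the half-spaces into general position does not affect it. Node $j$ receives $q=\tilde O(M_j+1)$ queries.

To allow insertions, we use the logarithmic method [19]. We keep $S_j$ in blocks whose sizes are distinct powers of two, merge blocks of equal size, and put each query to every block. At most $N_j/2^a$ blocks of size $2^a$ are ever built. Their lifetimes are disjoint, so together they receive at most $q$ queries. By concavity, their cost is, up to logarithmic factors, at most

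$$N_j+q+(N_j/2^a)^{1-\gamma}(2^aq)^\gamma\ \le\ N_j+q+(N_jq)^\gamma,$$

where we used $2^a\le N_j$ and $\gamma\ge1/2$. Summing over $a$ and $j$, and using $N\le M+1$, proves the bound.

(b) There are at most $(M+1)(N+1)$ iterations, and $M\le nN$. Line 4 is done by scanning $S_j$. Each region has at most $N$ cuts. By Lemma 3, all probes and all linear programs involve numbers of polynomial bit length. □

The bound in (a) has the same form as the bound of [18] for extracting $N_j$ extreme points from $M_j$ given points. Up to logarithmic factors, it is therefore what that algorithm would spend if every node were handed its final list of candidates in advance. When in-degrees and out-degrees are bounded, the time per point is $\tilde O((\max_jN_j)^{2\gamma-1})$. This exponent is $0$ for $p\le3$, it is $1/3$ for $p=4,5$, and it is always less than $1$.

### 4.1 An example

Take nodes $1,2,3$ with $s=1$, and costs $c_{12}=(4,0,0)$, $c_{13}=(0,4,0)$ and $c_{23}=c_{32}=(0,0,1)$. Then $K=24$, $q_1=27$ and $q_2=25$. Table 1 shows the run. Each of the nodes 2 and 3 has an extreme path through the other, so neither can be finished before the other has been started.

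Table 1. Iterations of Algorithm 1.

| *iter* | Node | Vector | Probe | Rank | Outcome |
|---|---|---|---|---|---|
| 1 | 1 | (0,0,0) | (1/27, 1/25) | (0,0) | permanent |
| 2 | 2 | (4,0,0) | (1/27, 1/25) | (0,0) | permanent |
| 3 | 3 | (0,4,0) | (1/27, 1/25) | (0,0) | permanent |
| 4 | 3 | (4,0,1) | (1/27, 1/25) | (0,0) | cut $1+3\theta_1<5\theta_2$ |
| 5 | 2 | (0,4,1) | (1/27, 1/25) | (0,0) | cut $1+3\theta_2<5\theta_1$ |
| 6 | 3 | (4,0,1) | (1/27, 27/50) | (0,1) | permanent |
| 7 | 2 | (4,0,2) | (1/27, 1/25) | (0,0) | discarded |
| 8 | 2 | (0,4,1) | (29/54, 1/25) | (1,0) | permanent |
| 9 | 3 | (0,4,2) | (1/27, 1/25) | (0,0) | discarded |

The ranks removed from the heap are not monotone, and the proof of Theorem 1 does not need them to be.

## 5. A ratio-labeling algorithm for three objectives

We now let $p=3$ and allow non-negative real costs, with exact arithmetic at unit cost. Bisection is no longer available, so we sweep one parameter and use the other as a ratio.

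View a vector $z$ as the plane $z(x,\eta)=z_1+xz_2+\eta z_3$ over the quadrant $x,\eta\ge0$, and let $f_j$ be the pointwise minimum of the planes of $Y_j$. By *line $x$* we mean the half-line $\{(x+\varepsilon,\eta):\eta\ge0\}$, where $\varepsilon>0$ is sufficiently small. Every comparison below is the sign of a polynomial of bounded degree in $\varepsilon$, so it takes constant time. On line $x$, distinct vectors give distinct affine functions of $\eta$, with *slope* $z_3$. Hence, for each $\eta\ge0$,

$$w(z)=\big(z(x+\varepsilon,\eta),\,z_3\big) \tag{3}$$

is a valuation. Its minimizer is the unique optimum at a slightly larger $\eta$, so it is an extreme point.

Let $Z_j$ be the set of vectors created at $j$; a repeated vector is ignored. Node $j$ keeps a list $W_j$ of members of $Z_j$, called *pieces*, in a search tree ordered by decreasing slope. The aim is that $W_j$ be the lower envelope of $Z_j$ on the current line, with each piece occupying an interval of positive length.

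The *corner* of a piece $b$ is the point of $\mathbb R^3$, above the current line, at which $b$ meets the preceding piece $a$. For the first piece, it is the point of $b$ above $\eta=0$. As $x$ varies, a corner moves along a straight line. If $a$ or $b$ is replaced, we regard the corner as new. The *gap* of the corner is $[b_3,a_3)$, or $[b_3,\infty)$ for the first piece.

The difference between a plane $h$ and an envelope is convex in $\eta$, and it is smallest at the corner whose gap contains $h_3$. Therefore:

(∗∗) *if $h_3$ is at least the last slope in $W_j$, then $h$ passes strictly below the envelope if and only if it passes strictly below the corner whose gap contains $h_3$.*

A vector of smaller slope always passes below the envelope. To *insert* a vector that passes below the envelope, we place it according to its slope and delete the pieces that it hides.

Two kinds of events are kept in a global heap. They are computed whenever the pieces or corners concerned are formed.

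* The *expiry* of a piece other than the last is the least $x'\ge x$ such that, on line $x'$, the next corner is not strictly to the right of its own corner.
* The *alarm* of a new corner is the least $x'\ge x$ such that, on line $x'$, some vector of $Z_j$ is strictly below that corner.

Either value may be $+\infty$.

**Algorithm 2:** *Ratio-Labeling for three objectives*

```
(1)  Z_s = {0}; W_s = (0); all other Z_j and W_j are empty; x = 0;
(2)  While x < +∞ do
(3)      While some piece has expiry x do delete it;
(4)      While some corner, at a node j, has alarm x do
(5)          Find h in Z_j strictly below that corner; insert h into W_j;
(6)      While some piece is not permanent do
(7)          Select such a piece z, at node j and with left end η, that
             lexicographically minimizes (η, z(x+ε, η), z_3);
(8)          Make z permanent at j and store its predecessor pointer;
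(9)          For all k in Γ_j^+ such that h = z + c_jk is not in Z_k do
(10)             Add h to Z_k;
(11)             If W_k is empty or h passes strictly below it then
                     insert h into W_k;
(12)             Else lower the alarm of the corner whose gap contains h_3
                     to account for h;
(13)     x = the least expiry or alarm;
```

One pass through lines 3-13 is called *stage $x$*.

**Lemma 4.** *Only extreme points become permanent, each with a simple path. After stage $x$, and for every $x'\ge x$ smaller than the next stage, $W_j$ is the lower envelope of $Y_j$ on line $x'$ and all its pieces are permanent.*

**Proof.** A piece deleted in line 3 is nowhere strictly below the minimum of its neighbors on the current line. So these deletions leave the pointwise minimum on that line unchanged. When none is due, $W_j$ is the envelope of its own members.

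The last piece always has the least slope in $Z_j$, so every slope in $Z_j$ lies in some gap. Moreover, every $h\in Z_j$ has been accounted for in the alarm of the corner whose gap contains $h_3$. This is clear if the corner was formed after $h$ was created. Otherwise the corner existed, with the same gap, when $h$ was created. Inserting $h$ would have destroyed it, so line 12 was executed for it.

By (∗∗), whenever no expiry or alarm is due, $W_j$ is thus the envelope of $Z_j$. This holds on reaching line 6, it is preserved by lines 9-12, and it holds on all lines $x'$ before the next stage.

Consider the piece $z$ selected in line 7. If its walk had visited $j$ before, a different vector of $Z_j$ would be componentwise at most $z$, and $z$ would not be a piece. So, by induction, its walk is simple.

Let $w$ be the valuation (3) at the left end $\eta$ of $z$, and suppose that $z\ne y_j^w$. Since $z$ minimizes $w$ over $Z_j$, the vector $y_j^w$ is not in $Z_j$. Lemma 1 gives a non-permanent vector $y_i^w\in Z_i$ with $w(y_i^w)<w(z)$. It is a piece of $W_i$ whose interval contains $\eta$. Either its left end is smaller than $\eta$, or its left end is $\eta$ and its value there is smaller than that of $z$. Both cases contradict the choice in line 7. Hence $z=y_j^w\in E_j$.

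After the stage, all pieces are permanent. Take any $\eta\ge0$ on a line $x'$ as in the statement, and its valuation $w$. If some $y_j^w$ were not permanent, Lemma 1 would again give a non-permanent piece. So every $y_j^w$ is permanent and belongs to $Z_j$, and the envelopes of $Z_j$ and $Y_j$ coincide on that line. □

Many pieces may be inserted and then hidden within one stage. The next lemma shows that this does not accumulate.

**Lemma 5.** *A vector $h$ is inserted into $W_j$ at most twice.*

**Proof.** Within a stage, the envelope on the current line only decreases, so $h$ is inserted at most once per stage. Suppose that it is inserted in a stage $x>0$. We show that $x$ is the least abscissa of a point of the quadrant at which $h=f_j$. This determines $x$, and so proves the lemma.

Let $g$ be the minimum of the planes in $W_j$ at the start of the stage. We have $g\ge f_j$ and $h\ge f_j$ on the quadrant. By Lemma 4 and continuity, $g=f_j$ on the closed vertical strip between the previous stage and $x$.

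Since stage 0, the last slope of $W_j$ has been the least slope in $Y_j$. So (∗∗) applies, and $h$ lies strictly below a corner when it is inserted. Thus, for some $\eta_0$ and $\sigma$, we have $h<g$ at $r_\varepsilon=(x+\varepsilon,\eta_0+\sigma\varepsilon)$ for all small $\varepsilon>0$. Letting $\varepsilon\to0$ gives $h\le g=f_j$ at $(x,\eta_0)$, and so $h=f_j$ there.

Suppose that $h=f_j$ also at a point $r$ of abscissa less than $x$. The convex function $h-g$ is non-positive at $r$ and negative at $r_\varepsilon$. It is therefore negative at every point of the segment between them other than $r$. Some of these points lie in the strip, where $h\ge f_j=g$. This is a contradiction. □

We use the following result of Dobkin and Kirkpatrick [20]. An intersection of $r$ half-spaces in $\mathbb R^3$ can be preprocessed in $O(r\log r)$ time and $O(r)$ space. Its intersection with a query line, together with a bounding plane at each end, can then be found in $O(\log r)$ time.

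**Theorem 3.** *For three objectives with non-negative real costs, Algorithm 2 solves the one-to-all problem in $O(M\log^2M)$ time and $O(M)$ space.*

**Proof.** By Lemma 4, at most $M+1$ vectors are created. By Lemma 5, there are $O(M)$ insertions. Hence there are $O(M)$ deletions, and $O(M)$ corners are ever formed. Every stage after the first performs a deletion or an insertion, so the algorithm terminates.

Each point of $E_j$ is the unique optimum on a non-empty open subset of the quadrant, and so belongs to the envelope of $Y_j$ on some line. By Lemma 4 it becomes permanent. This proves correctness.

An insertion or deletion changes $O(1)$ surviving pieces, expiries and keys in line 7. Lines 11 and 12 each need one search by slope. With search trees and heaps, all of this takes $O(M\log M)$ time.

It remains to compute the alarms of new corners and to execute line 5. Keep $Z_j$ in blocks by the logarithmic method [19], and preprocess the polyhedron lying below all the planes of each block. This takes $O(\log^2M)$ amortized time per vector, and linear space.

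The trajectory of a corner meets such a polyhedron in a closed, possibly empty, interval of abscissas $[\alpha,\beta]$. The alarm for that block is $\beta$ if $\alpha\le x<\beta$, and it is $x$ otherwise. We take the minimum over the blocks. Line 5 needs one query with a vertical line in each block. So each of these $O(M)$ operations takes $O(\log^2M)$ time. □

## 6. The one-to-one problem

Our algorithms solve the one-to-one problem by computing the points of all nodes, as the method of [2] does. When $p$ is part of the input, the dependence on $N$ in Theorem 2(b) cannot be replaced by a dependence on $N_t$ alone. The proof follows the scheme of [12] and uses the familiar expression of a cut as an $\ell_1$-norm.

**Theorem 4.** *Unless P = NP, no algorithm computes $E_t$ in time polynomial in the input size and $N_t$ when $p$ is part of the input. This holds even for acyclic series-parallel networks with polynomially bounded non-negative integer costs.*

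**Proof.** Let $F$ be a graph with $r$ nodes and $e$ edges, and let $1\le k\le e$. Deciding whether $F$ has a cut with more than $k$ edges is NP-complete [21]. Orient the edges, and let $a_v\in\{-1,0,1\}^e$ be the signed incidence vector of node $v$. The cut defined by a node set $U$ has $\|\sum_{v\in U}a_v\|_1$ edges.

Put $p=e+1$ and $\varphi(z)=(z,-\sum_hz_h)$, and let $u_1,\dots,u_e$ be the unit vectors of $\mathbb R^e$. Join $s$ to $t$ by a chain of $r$ sections. Section $v$ offers two routes, of costs $e\mathbf 1$ and $e\mathbf 1+\varphi(a_v)$. In parallel with the chain, add $2e$ direct routes of costs $re\mathbf 1+\varphi(\pm ku_h)$. Each route consists of two arcs, the second of cost zero. All costs are non-negative.

All vectors of $Y_t$ have the same coordinate sum. Adding a multiple of $\mathbf 1$ to a weight vector therefore does not change its minimizers, so $E_t$ is the full vertex set of $\operatorname{conv}(Y_t)$. The vectors $\pm ku_h$ are the vertices of the $\ell_1$-ball of radius $k$. Hence $E_t$ consists exactly of the $2e$ direct routes if and only if no cut has more than $k$ edges.

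Run the supposed algorithm for the time it is allowed when $N_t=2e$. It stops with exactly these $2e$ vectors if and only if $F$ has no cut with more than $k$ edges. This decides the question in polynomial time. □

## 7. Conclusions

The increasing order of the ratios is not what makes ratio labeling a label setting method. It is enough that the labels share an order of the weights and are compared by length at each weight. A bisection order works for any number of objectives when costs are integers, and a sweep order gives $O(M\log^2M)$ time for three objectives with real costs. In both cases every permanent label is extreme, and no SP problem is solved from scratch.

Our results are theoretical, and we have not tested the algorithms computationally. Two questions remain open. One is whether the bound of Theorem 2(a) can be reached for real costs when $p\ge4$. The other is whether a different order of the weights reduces the $O(\log^{p-1}(nC))$ examinations per label to a fixed power of the logarithm, independent of $p$.
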